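# Threshold Gain from Vanishing Adder Noise in Min-Sum Decoding of High-Rate LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical density evolution has shown that very rare adder faults can improve the Min-Sum decoder on the binary symmetric channel. We ask how large this improvement can be as the fault probability tends to zero. We consider $(d_v,d_c)$-regular codes with fixed $d_v\ge3$ and large $d_c$, and sufficiently wide adders. The threshold can then be multiplied by at most $O(d_c^{1/(d_v-1)})$. For every odd $d_v$, this order is attained with a suitable quantization and faults that spare the least significant bit. The faulty decoder then comes within a constant factor of Gallager's upper bound on the threshold of any decoder. For even $d_v$, no fixed quantization or adder fault model reaches the order of that bound. For a three-bit decoder with $d_v=3$, we also show that the usual full-depth and sign-preserving faults give a gain of order $\sqrt{d_c}$ for most small fault probabilities on a logarithmic scale, but not for all of them.

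## I. Introduction

Faults in the circuits of an error-correcting decoder are normally treated as an impairment. One expects the threshold of a faulty decoder to approach that of the reliable one as faults become rare. Density evolution [1], [2] was extended to faulty Low-Density Parity-Check (LDPC) decoders in [3]. It has since been applied to Min-Sum (MS) decoders with unreliable memories [4] and to finite-alphabet decoders [5].

In [6], Kameni Ngassa, Savin, Dupraz and Declercq found a numerical exception to this expectation. One of their MS decoders for the $(3,6)$ ensemble has threshold $0.039$ on the Binary Symmetric Channel (BSC). Yet it decodes at crossover probability $0.06$ when its adders fail with probability $10^{-30}$. Their explanation is that the reliable decoder uses only part of its alphabet, and that faults let it leave a fixed point supported on that part. Helpful noise has also been studied in bit-flipping and other iterative decoders [7], [8], in MS decoders with deliberate perturbations [9], and in associative memories [10]. To our knowledge, the size of the gain that survives in the limit of vanishing faults has not been studied.

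In this work we determine the largest order of this gain for high-rate codes with odd variable-node degree. Write $j=d_v-1$ and $k=d_c-1$, with $j\ge2$ fixed and $k$ large. Under the assumption on adder width in Section II, we prove the following.

- Vanishing adder noise multiplies the threshold by at most $O(k^{1/j})$. For even $d_v$, the resulting threshold is always of smaller order than Gallager's bound $O(k^{-1-1/j})$ (Theorem 1).
- For odd $d_v$, a suitable quantization and parity-preserving faults, the threshold jumps from $\Theta(k^{-1-2/j})$ to $\Theta(k^{-1-1/j})$. Even maximum-likelihood decoding can improve on this only by a constant factor (Theorem 2).
- For $d_v=3$, we study a three-bit decoder whose noiseless threshold is at most $12k^{-2}$. With parity-preserving faults, it decodes on the whole interval $[0,k^{-3/2}/10]$ (Theorem 3). With either adder model of [6], it decodes at crossover probability $k^{-3/2}/10$ for most small fault probabilities (Theorem 4).

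The high-rate scaling follows Zhang and Pfister [11], who obtained the order $k^{-1-1/j}$ for a verification decoder over large alphabets. We also use Gallager's entropy argument [1], and exponential moments in the manner of [12], [13]. The benefit of attenuating MS messages is well known [14]. In our proofs the attenuation is produced by the decoder itself: the minimum operation spreads the few small magnitudes created by faults until they replace the large ones.

Section II describes the decoder and the error models. Section III bounds the gain, and Section IV attains the bound. Section V treats the three-bit decoder, and Section VI concludes the paper.

## II. The Noisy Min-Sum Decoder

### A. Finite-Precision Decoding

We use the decoder of [6, Algorithm 2], with reliable comparators and XOR gates. Messages are integers in $[-Q,Q]$, where $Q=2^{q-1}-1$. Adders saturate at $\pm\widetilde Q$, where $\widetilde Q=2^{\tilde q-1}-1$ and $\tilde q>q$.

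The channel is a BSC with crossover probability $p\le1/2$, and the channel scale factor is $\mu\in\{1,\dots,Q\}$. When the all-zero codeword is sent, the a priori information $\gamma$ equals $-\mu$ with probability $p$, and $\mu$ otherwise. Variable-to-check messages $\alpha$ are initialized to $\gamma$. Each iteration has three steps.

- **CN-processing:** $\beta=\big(\prod_{i=1}^k\operatorname{sgn}\alpha_i\big)\min_i|\alpha_i|$.
- **VN-processing:** $\gamma,\beta_1,\dots,\beta_j$ are added one at a time, in random order. The result is saturated to $[-Q,Q]$ to give $\alpha$.
- **AP-update:** $\gamma$ and all $d_v$ incoming messages are added in the same way. The sign of the result is the bit estimate, with ties broken at random.

**Assumption:** Throughout the paper, $d_v\ge3$ and $\widetilde Q\ge2(d_v-2)Q$. The second condition is automatic for $d_v=3$. It implies that, without faults, $\alpha$ is the exact sum $\gamma+\sum_i\beta_i$ saturated to $[-Q,Q]$.

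### B. Error Injection Models

Each addition is faulty with probability $p_a$, independently of everything else. A fault replaces the correct output $v$ by $v'$ with probability $K(v,v')$. We require the symmetry $K(-v,-v')=K(v,v')$.

**Definition 1.** The model $K$ is *parity-preserving* if

- a fault keeps the parity of $v$ and changes $|v|$ by at most $Q$, and
- $K(v,\{\pm1\})>0$ for every odd $v$ with $3\le|v|\le Q$.

It is *parity-breaking* if $K(v,\{\pm m\})>0$ for all $|v|\ge3$ and $m\in\{0,1,2\}$.

The full-depth model of [6] replaces $v\neq0$ by a uniformly chosen different value. The sign-preserving model does the same among zero and the values with the sign of $v$. Both are parity-breaking. The sign-preserving model, in sign-magnitude format, becomes parity-preserving if its XOR error pattern is restricted to $\{2,4,\dots,Q-1\}$. For $q=3$, such a fault simply flips the bit of weight two.

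### C. Density Evolution

Let $A^{(\ell)}$ and $B^{(\ell)}$ be the laws of $\alpha$ and $\beta$ at iteration $\ell$, computed with independent inputs at every node. Thus $A^{(0)}$ is the law of $\gamma$, and the order of computation is $A^{(\ell-1)}\to B^{(\ell)}\to A^{(\ell)}$. Let $P_e^{(\ell)}$ be the probability of a wrong estimate. For fixed $\ell$, it is the limit of the ensemble bit error rate as the code length grows [2], [3], [6]. Its limit in $\ell$, when it exists, is denoted by $P_e^{(\infty)}$.

We often drop the iteration index and mark the next iteration by a prime. Define
$$a_m=\Pr(|\alpha|=m),\qquad b_m=\Pr(|\beta|=m),\qquad \Delta_m(A)=\sum_{n\ge m}\big(A(n)-A(-n)\big).$$
For $m\ge1$, the check-node rule gives
$$\sum_{n\ge m}b'_n=\Big(\sum_{n\ge m}a_n\Big)^k,\qquad \Delta_m(B')=\Delta_m(A)^k. \tag{1}$$

A check output is at least as large as its smallest input. Hence every nonincreasing $f\ge0$ satisfies
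$$\mathbb E f(\beta')\le k\,\mathbb E f(\alpha). \tag{2}$$
If $f$ also vanishes on $[-1,\infty)$, then $f(\beta')>0$ requires that no input has magnitude $1$. In that case,
$$\mathbb E f(\beta')\le k(1-a_1)^{k-1}\,\mathbb E f(\alpha). \tag{3}$$

A fault-free AP-update is positive when all its incoming messages are at least $\mu$, and negative when they are all at most $-\mu$. Therefore
$$(1-p_a)^{d_v}\Pr(\beta\le-\mu)^{d_v}\le P_e\le d_v\big(\Pr(\beta<\mu)+p_a\big). \tag{4}$$

Finally, for $0\le x\le1/2$ we put
$$G(x)=\frac{1-(1-2x)^k}{2}\ \ge\ \frac{kx}{1+2kx}\ \ge\ \frac{\min(kx,1)}3. \tag{5}$$
The law $B^{(1)}$ is supported on $\pm\mu$, and $B^{(1)}(-\mu)=G(p)$.

### D. Vanishing-Noise Threshold

**Definition 2.** The *noiseless threshold* and the *vanishing-noise threshold* are
$$\theta_0=\sup\Big\{p:\ \lim_{\ell\to\infty}P_e^{(\ell)}=0\text{ for }p_a=0\Big\},\qquad
\theta_+=\sup\Big\{p:\ \lim_{p_a\downarrow0}\limsup_{\ell\to\infty}P_e^{(\ell)}=0\Big\}.$$
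The *gain* is $\theta_+/\theta_0$.

As in [3], these suprema do not require success at every smaller $p$. The stricter convention of [6] is addressed in Section V-A.

Asymptotic notation refers to $k\to\infty$, with $d_v,q,\tilde q,\mu$ and $K$ fixed. The constants $\delta,C,C_1,C_2$ may also depend on $k$, but not on $p$ or $p_a$.

## III. Limits on the Gain

**Lemma 1.** For $r>1$, let $M=\mathbb E\big[r^{(\mu-\beta)/2};\ \beta<\mu\big]$. Then
$$M'\le k\,r^{-j\mu/2}(1+pr^\mu)\big((1+M)^j-1\big)+jkp_ar^Q. \tag{6}$$

*Proof.* Suppose that no fault occurs and that $\alpha<\mu$. Then some input satisfies $\beta_i<\mu$, and
$$\mu-\alpha\le(\mu-\gamma)+\sum_{i=1}^j\max(\mu-\beta_i,0)-j\mu .$$
By independence, this case contributes at most $r^{-j\mu/2}(1+pr^\mu)((1+M)^j-1)$ to $\mathbb E[r^{(\mu-\alpha)/2};\alpha<\mu]$. Faults contribute at most $jp_ar^Q$. Now apply (2). $\square$

**Theorem 1.** For any quantization and any model $K$, the following hold for large $k$.

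(a) $\theta_0\ge(jk)^{-1}(8jk)^{-2/j}$.

(b) For $p\ge3k^{-1-1/j}$, the bit error rate of every decoder is bounded away from zero, uniformly in the code length. In particular, $\theta_+\le3k^{-1-1/j}$, and the gain is $O(k^{1/j})$.

(c) If $d_v$ is even, then $\theta_+\le24k^{-1}(\ln k/k)^{2/d_v}=o(k^{-1-1/j})$.

*Proof.* (a) Take $r^\mu=(8jk)^{2/j}$ and $p\le1/(jkr^\mu)$. By (2), $M\le1/j$ at the first iteration. While $M\le1/j$, we have $(1+M)^j-1\le2jM$. Thus (6) with $p_a=0$ gives $M'\le M/2$, and (4) gives $P_e^{(\ell)}\to0$.

(b) This is Gallager's argument. Let $h$ be the binary entropy in nats, and first take $p=3d_c^{-1-1/j}$. Let $\mathbf x$ be a uniform codeword of length $N$, and $\mathbf y$ the received word. The entropy $H(\mathbf x\mid\mathbf y)$ is $Nh(p)$ minus the entropy of the syndrome. Each syndrome bit is nonzero with probability at most $d_cp\le1/2$. Using $x\ln(e/x)-x^2\le h(x)\le x\ln(e/x)$, we obtain
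$$\frac{H(\mathbf x\mid\mathbf y)}N\ge h(p)-\frac{d_v}{d_c}h(d_cp)\ge p\big(j\ln(3/e)-p\big)>0 .$$
The left side is nondecreasing in the crossover probability on $[0,1/2]$. Fano's inequality gives the claim.

(c) Put $n=d_v/2$ and $\xi=(\ln k/k)^{1/n}$. Let $kp\ge24\xi$ and $p_a\le k^{-3}$. We show that $B^{(\ell)}(0)\ge1-k^{-3}$ for every even $\ell$, with the convention $B^{(0)}(0)=1$.

If this holds at iteration $\ell$, then $\alpha=\gamma$ except with probability $2jk^{-3}$. So $B^{(\ell+1)}$ is within $2jk^{-2}$ of $B^{(1)}$ in total variation. By (5),
$$B^{(\ell+1)}(-\mu)\ge6\xi,\qquad B^{(\ell+1)}(\mu)\ge1/3.$$
A fault-free variable node outputs zero if $\gamma=\mu$, $n$ inputs equal $-\mu$, and the other $n-1$ equal $\mu$. Hence $A^{(\ell+1)}(0)\ge(2\xi)^n\ge4\ln k/k$. By (1), $B^{(\ell+2)}(0)\ge1-k^{-4}$.

At even iterations the estimate is therefore the channel value with high probability, whatever that value is. Thus $P_e^{(\ell)}\ge p/2$ for even $\ell$. $\square$

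## IV. Attaining the Bound for Odd Variable-Node Degrees

From now on, $\mu=d_v=j+1$. We set
$$r=2k^{1/j},\qquad \Psi=r^{-j/2}M=\mathbb E\big[r^{(1-\beta)/2};\ \beta<\mu\big].$$

### A. A Sufficient Condition for Decoding

**Proposition 1.** For any model $K$ and large $k$, there are $\delta,C>0$ with the following property. Suppose that $p\le\frac25\,2^{-j}k^{-1-1/j}$, that $p_a\le\delta$, and that $\Psi\le2$ at some iteration. Then $P_e^{(\infty)}$ exists and is at most $Cp_a$.

*Proof.* Put $t=r^{-j/2}=o(1)$. Inequality (6) becomes
$$\Psi'\le k(r^{-j}+pr)\big((\Psi+t)^j-t^j\big)+C_1p_a.$$
Here $k(r^{-j}+pr)\le1.8\cdot2^{-j}$. For $\Psi\le2$, convexity gives $(\Psi+t)^j-t^j\le(2^{j-1}+o(1))\Psi$. Consequently,
$$\Psi'\le0.95\,\Psi+C_1p_a. \tag{7}$$
For small $p_a$, the condition $\Psi\le2$ persists, and $\limsup\Psi\le20C_1p_a$. Since $\Pr(\beta<\mu)\le r^{j/2}\Psi$, inequality (4) gives $\limsup P_e^{(\ell)}\le Cp_a$.

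It remains to prove convergence. Let $F_m=\limsup_\ell\Pr(\beta\le m)$, and let $\mu\le m<Q$. Consider a fault-free variable node with all inputs at least $\mu$. If its output is at most $m$, then either $\beta_1<m$, or $\gamma=-\mu$ and $\beta_1\le m$. Thus
$$F_m\le k\big(pF_m+F_{m-1}+jF_{\mu-1}+jp_a\big).$$
Since $kp\le1/2$, induction on $m$ gives $F_{Q-1}\le C_2p_a$.

Now write the map $B\mapsto B'$ in the coordinates $B(m)$, $m<Q$, with basis vectors $e_m$. At the origin, and for $p_a=0$, its Jacobian is
$$e_m\mapsto jk\big[(1-p)\,e_{m+(j-1)Q+\mu}+p\,e_{m+(j-1)Q-\mu}\big],$$
where $e_n=0$ for $n\ge Q$. In the $\ell^1$ norm with weights $(8jk)^{-m}$, this operator has norm at most $1/8+jkp\le1/4$.

The map is polynomial in $(B,p,p_a)$. It therefore has Lipschitz constant at most $1/2$ on a fixed ball around the origin, uniformly in $p$ and in small $p_a$. For small $p_a$, the orbit eventually stays in this ball, so it converges. $\square$

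### B. The Threshold Jump

The next theorem assumes that $d_v$ divides $Q=2^{q-1}-1$. For each odd $d_v$, this holds for infinitely many $q$.

**Theorem 2.** Let $d_v$ be odd, let $\mu=d_v$ divide $Q$, and let $K$ be parity-preserving. For large $k$, there are $\delta,C>0$ such that:

(a) If $p_a=0$ and $12k^{-1-2/j}\le p\le1/2$, then $\liminf_\ell P_e^{(\ell)}\ge3^{-d_v}$.

(b) If $0<p_a\le\delta$ and $12k^{-1-2/j}\le p\le3^{-d_v}k^{-1-1/j}$, then $P_e^{(\infty)}$ exists and is at most $Cp_a$.

Together with Theorem 1, this gives
$$\theta_0=\Theta(k^{-1-2/j}),\qquad \theta_+=\Theta(k^{-1-1/j}),\qquad \theta_+/\theta_0=\Theta(k^{1/j}).$$

*Proof.* (a) Without faults, all messages are odd multiples of $\mu$. Let
$$x=\min\{A(\mu),A(-\mu)\},\qquad y=\min\{B(\mu),B(-\mu)\}.$$
The law $A$ is a mixture in which the uniform law on $\pm\mu$ has weight $2x$. If at least one check input comes from this component, the output is uniform on $\pm\mu$. Hence $y'\ge G(x)$.

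Put $n=j/2$, and consider the conditions
$$y\ge4k^{-1/n},\qquad \max\{B(\mu),B(-\mu)\}\ge1/4. \tag{8}$$
They hold at the first iteration, by (5). Assume that they hold at some iteration, and condition on $\gamma$.

The output equals $\gamma$ if $n$ inputs equal $\gamma$ and $n$ equal $-\gamma$. This event has probability at least $(y/4)^n\ge1/k$. The output equals $-\gamma$ if $n-1$ inputs equal $\gamma$ and $n+1$ equal $-\gamma$. Each of the two events has probability at least $y^2(y/4)^{n-1}\ge4y/k$. Therefore
$$b'_\mu\ge1-1/e>1/2,\qquad y'\ge\min(4y,1)/3.$$
So (8) persists, and $y\ge1/3$ from some iteration $\ell_0$ onward, where $\ell_0$ does not depend on $p$. Part (a) follows from (4).

(b) We first check that all messages remain odd. In the VN-processing, the exact result of the $i$-th addition has magnitude at most $2iQ$, even after earlier faults. So only the last addition can saturate. Faults preserve parity, the number of odd summands is odd, and $Q$ and $\widetilde Q$ are odd.

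Call an odd magnitude $m\le\mu$ *heavy* at an iteration if both $B(m)$ and $B(-m)$ are at least $1/(4\mu)$. By part (a) and continuity, $\mu$ is heavy at iteration $\ell_0$ when $\delta$ is small, uniformly in $p$. We also take $\delta\le k^{-Q-2}$, and put $\sigma=\frac12(4\mu)^{-j}$.

*Step 1: The smallest heavy magnitude does not increase before it reaches 1.* Suppose that $m\ge3$ is heavy. Each of the numbers
$$\mu+2im,\qquad |i|\le j/2,$$
occurs as a fault-free sum with probability at least $\sigma$. These numbers include $\mu>0$ and $\mu-jm<0$. One of them therefore has a magnitude $m^*\le m$, and $m^*<m$ unless $m$ divides $\mu$.

By (1), $\Pr(|\beta'|\le m^*)\ge1-(1-\sigma)^k$. Both signs of $\alpha$ have probability at least $\sigma$, so $|\Delta_i(A)|\le1-\sigma$ for all $i\ge1$. By (1) again,
$$|B'(i)-B'(-i)|\le2(1-\sigma)^k. \tag{9}$$
Hence some magnitude at most $m^*$ is heavy at the next iteration.

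*Step 2: Magnitude 1 becomes heavy.* By Step 1, it suffices to show that the smallest heavy magnitude cannot stay forever at a divisor $m\ge3$ of $\mu$.

The integer $\mu/m$ is odd and at most $j-1$. Thus $j-1$ inputs from $\{\pm m\}$ can cancel $\gamma=\mu$ exactly, in which case the remaining input is copied to the output. This gives $a_1\ge\sigma b_1$, and so
$$b'_1\ge1-(1-\sigma b_1)^k\ge\min(2b_1,1/2).$$
A fault in the last addition also gives
$$b'_1\ge a_1\ge\sigma p_aK(\mu,\{\pm1\})>0.$$
If $m$ remains heavy, $b_1$ therefore reaches $1/2$ within $\log_2(1/p_a)+O(1)$ iterations. By (9), magnitude $1$ is then heavy.

*Step 3: The decoder reaches $\Psi\le2$.* Suppose that magnitude $1$ is heavy. The inputs $\gamma=\mu$ and $\beta_1=\dots=\beta_j=-1$ give $\alpha=1$, so $a_1\ge\sigma$. At the next iteration, $b_1\ge1-(1-\sigma)^k$. We work at that iteration and put $u=B(-1)$.

Outside an event of probability $O(k^{-Q-2})$, a variable node has no fault and all its inputs are $\pm1$. Its output is then positive if $\gamma=\mu$. If $\gamma=-\mu$, its exact sum is $-1-2J$, where $J$ counts the inputs equal to $-1$. Also, $(1-a_1)^{k-1}\le e^{-ku^j/2}$. By (2) and (3),
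$$\begin{aligned}
\Psi'&\le1+r\Pr(\beta'\le0)+\mathbb E\big[r^{(1-\beta')/2};\ \beta'\le-2\big]\\
&\le1+kpr+kpr\,(1+ru)^je^{-ku^j/2}+o(1).
\end{aligned}$$
With $z=k^{1/j}u$, we have
$$(1+ru)^je^{-ku^j/2}=(1+2z)^je^{-z^j/2}\le3^j\max(1,z^j)\,e^{-z^j/2}\le3^j.$$
Since $kpr\le2\cdot3^{-j-1}$, we obtain $\Psi'\le1+\frac{20}{27}+o(1)<2$. Proposition 1 applies, because $3^{-j-1}\le\frac25 2^{-j}$. $\square$

**Remark:** For fixed $k$, Step 2 and (7) show that the error probability falls to a constant multiple of $p_a$ within a constant multiple of $\ln(1/p_a)$ iterations. Density evolution is exact for $\ell$ iterations on graphs of girth greater than $4\ell$. On codes of length $N$ and girth proportional to $\ln N$, the choice $p_a=N^{-\epsilon}$, with $\epsilon>0$ small, therefore gives a vanishing bit error rate throughout the range of part (b).

## V. The Three-Bit Decoder

**Assumption:** In this section, $d_v=3$, $q=3$ and $\mu=Q=3$. Thus $r=2\sqrt k$.

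Without faults, this decoder is Gallager's algorithm A. By Theorem 2(a), it fails for every $p\ge12k^{-2}$.

### A. Parity-Preserving Adders

Theorem 2(b) leaves out a range of channels near $\theta_0$. For the present decoder we can close this gap.

**Theorem 3.** Let $K$ be parity-preserving. For large $k$, there are $\delta,C>0$ such that, for the three-bit decoder, $P_e^{(\infty)}$ exists and is at most $Cp_a$ whenever
$$0\le p\le k^{-3/2}/10,\qquad 0<p_a\le\delta.$$

*Proof.* All messages lie in $\{\pm1,\pm3\}$. Put $u=B(-1)$ and $w=B(-3)$, and take $p_a\le k^{-3}$. Listing the input pairs gives
$$\begin{aligned}
A(-3)&\le w^2+2p(u+w)+2p_a,\\
\Pr(\alpha<0)&\le p+w^2+2wu+2p_a,\\
a_1&\ge(1-o(1))(2wb_1+u^2).
\end{aligned} \tag{10}$$
At the check nodes,
$$w'\le k(1-a_1)^{k-1}A(-3),\qquad b_1'\ge k(1-a_1)^{k-1}a_1. \tag{11}$$

Suppose that $w\ge1/(4k)$ at every iteration. Faults make $b_1$ positive from the second iteration on, so we may define $R=w/b_1\ge w$. Then
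$$w^2+Ru^2\ge2w^{3/2}u\ge\tfrac14k^{-3/2}u,$$
which gives $2pu\le0.8(w^2+Ru^2)$. Since $2pw+2p_a=o(w^2)$, it follows that
$$A(-3)\le(1.8+o(1))w^2+0.8Ru^2\le(0.9+o(1))\,R\,(2wb_1+u^2).$$
By (10) and (11), $R'\le A(-3)/a_1\le0.95R$. This contradicts $R\ge1/(4k)$.

Put $X=kw$ and $Y=\sqrt k\,u$. We have shown that $X<1/4$ at some iteration. Whenever $X\le1/4$, inequalities (2), (10) and (11) give
$$X'\le X^2+0.2\,Ye^{-Y^2/2}+o(1),\qquad Y'\le0.1+2XY+o(1).$$
Since $Ye^{-Y^2/2}<0.61$, the condition $X\le1/4$ persists. Then $Y'\le0.11+Y/2$, so $Y\le1/4$ from some iteration on. One iteration later, $X\le1/8$. At that point $\Psi\le1+2Y+4X\le2$, and Proposition 1 applies. $\square$

The target-error-rate threshold of [6] requires $P_e^{(\infty)}$ to exist and lie below the target at every smaller crossover probability. For any target in $(0,1/27)$, that threshold is thus at most $12k^{-2}$ when $p_a=0$. It is at least $k^{-3/2}/10$ for every sufficiently small $p_a>0$.

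### B. Full-Depth and Sign-Preserving Adders

Parity-breaking faults also create zeros, which spread until almost every check message is zero. This restarts the decoder from the channel values. The restart leaves a small population of messages of magnitude $2$, which spreads in turn. We show that this leads to decoding for about half of the parameter values, and to another restart for about half.

**Theorem 4.** Let $K$ be parity-breaking, for example either adder model of [6]. Fix $c\in(0,1/10]$ and $\epsilon>0$, and run the three-bit decoder at $p=ck^{-3/2}$. For large $k$, there are $\delta,C>0$ such that every closed interval $I\subset(-\infty,\ln\delta]$ of length $\ln^2k$ has the following properties.

(a) For all $\ln p_a\in I$ outside a set of measure at most $\epsilon|I|$, the limit $P_e^{(\infty)}$ exists and is at most $Cp_a$.

(b) For some $\ln p_a\in I$, the sequence $P_e^{(\ell)}$ does not converge.

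*Proof.* We assume $\epsilon<1/10$ and prove (a) with $11\epsilon$ in place of $\epsilon$. Choose $\delta\le e^{-3k}$ small enough for Proposition 1.

All quantities will be continuously differentiable functions of a parameter $s$, and we estimate them together with their derivatives. Put $\|f\|=|f|+|df/ds|$, evaluated pointwise. Then
$$\|fg\|\le\|f\|\,\|g\|,\qquad \|f^k\|\le k\|f\|\,|f|^{k-1}.$$
In this proof, $O(\cdot)$ and $o(\cdot)$ are bounds on this norm, and $f\sim g$ means $f/g=1+o(1)$. The symbol $\nu$ stands for any quantity that is $O(k^{-n})$ for every $n$. The estimates are uniform in $s$, in the iteration number, and over the following two kinds of *families*. Each family is indexed by a closed interval of length $\ln^2k$.

- An *initial family* is the density evolution of the decoder with $p_a=e^s$, where $s\le-3k$.
- A *reset family* has $-k\le s\le-k^{\epsilon/2}$ and a fault probability $p_a(s)$ with $\|p_a\|\le e^{-2k}$. It starts from a check-message law $B^{(0)}(s)$ such that
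$$1-b_0=e^s,\qquad \|b_2\|,\ \|b_3\|,\ \|\Delta_m(B^{(0)})\|\le e^s\exp(-k^{\epsilon/2})\quad(m=1,2,3). \tag{12}$$

A point of a family *fails* if $\Psi>2$ at every iteration $\ell\ge1$. Let $\varphi\le1$ be the supremum, over reset families, of the fraction of points that fail.

*Step 1: One-step formulas.* For the noiseless decoder, put $w_\ell=B^{(\ell)}(-3)$. Then
$$w_1=G(p),\qquad w_{\ell+1}=G\big(w_\ell^2+2pw_\ell(1-w_\ell)\big).$$
Hence $w_1\sim ck^{-1/2}$, $w_2\to(1-e^{-2c^2})/2$, and $w_\ell=1/2+\nu$ for $\ell\ge3$. Define
$$\Lambda_\ell=2k\big[(1-p)w_\ell+p(1-w_\ell)\big].$$
Both $\Lambda_1$ and $\Lambda_2$ tend to infinity, and $\Lambda_\ell=k+\nu$ for $\ell\ge3$.

A fault-free variable node with one input equal to $-\gamma$ copies its other input. With one input equal to $\gamma$, it outputs $\gamma$. So, for $m\le2$ and laws $B$ whose entries are $O(1)$,
$$a_m=2\big[(1-p)B(-3)+pB(3)\big]b_m+O\Big(\max_{|n|\le2}\|B(n)\|^2+\|p_a\|\Big). \tag{13}$$
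By (1), if $a_0,\dots,a_m=O(x)$ with $kx\le1$, then
$$b'_m=ka_m\big(1+O(kx)\big). \tag{14}$$
Call $B$ *balanced* if $\Delta_m(B)=\nu$ for $m=1,2,3$. For a balanced law with entries $O(1)$, listing the input pairs gives
$$\begin{aligned}
a_0&=b_0b_3+\tfrac12b_1b_2+\nu,\\
a_1&=b_1b_3+b_0b_2+\tfrac14(b_1^2+b_2^2)+\nu,\\
a_2&=b_2b_3+b_0b_1+\tfrac12b_1b_2+\nu.
\end{aligned} \tag{15}$$

*Step 2: Growth of the small magnitudes.* Put $x_3=k\Lambda_2e^s$ for an initial family, and $x_3=k\Lambda_1\Lambda_2e^s$ for a reset family. In both cases, let $x_{\ell+1}=\Lambda_\ell x_\ell$, and let $z_m=b_m^{(3)}/x_3$ for $m\le2$.

In an initial family, $a_m^{(1)}=\pi_mp_a+O(p_a^2)$, where $\pi_m$ does not depend on $s$. There are two additions, and the correct output of the last one has magnitude at least $3$. Hence
$$0<\min_{|v|\ge3}K(v,\{\pm m\})\le\pi_m\le2.$$
In a reset family, (12) gives $a_2^{(0)}=e^s(1+\nu)$ and $a_0^{(0)},a_1^{(0)}=\nu e^s$. The main term comes from the input pair $\{0,-\operatorname{sgn}\gamma\}$.

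In both cases, the subsequent laws up to $A^{(2)}$ differ from the noiseless ones by $O(k^2e^s)$. Formulas (13) and (14) then give
$$\begin{array}{lll}
\text{initial family:}&z_m=\pi_m+o(1),&\|p_a\|/x_3\to0;\\[2pt]
\text{reset family:}&z_2=1+\nu,\quad z_0,z_1=\nu,\quad&\|p_a\|/x_3\le e^{-k}.
\end{array} \tag{16}$$

We claim that, for $\ell\ge3$ and as long as $x_\ell\le k^{-\epsilon}$,
$$\frac{b_m^{(\ell)}}{x_\ell}=\big(1+O(x_\ell)\big)z_m+O\Big(\frac{x_\ell}k+\frac{\|p_a\|}{x_3}\Big)\qquad(m=0,1,2), \tag{17}$$
$$\Delta_m(B^{(\ell)})=1-2w_\ell+\nu x_\ell\qquad(m=1,2,3). \tag{18}$$
For $\ell=3$, (17) is trivial. Equation (18) follows from (1), because the noiseless value of $|\Delta_m(A^{(2)})|$ is bounded away from $1$.

For the induction, assume only that $\|b_m/x_\ell\|\le3$ and $\|\Delta_m(B)-(1-2w_\ell)\|\le x_\ell$ at all iterations from the third to the current one. Then $B^{(\ell)}$ and $A^{(\ell)}$ differ from the noiseless laws by $O(x_\ell)$. By (13) and (14),
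$$\frac{b_m^{(\ell+1)}}{x_{\ell+1}}=\big(1+O(x_{\ell+1})\big)\frac{b_m^{(\ell)}}{x_\ell}+O\Big(x_\ell+\frac{\|p_a\|}{x_\ell}\Big).$$
The sequence $x_\ell$ grows with ratio $k+\nu$, so iterating this relation gives (17) at $\ell+1$, with uniform constants. The noiseless value of $\Delta_m(A^{(\ell)})$ is $1/2+o(1)$, so (1) gives (18) at $\ell+1$. By (16), these two estimates restore the induction hypothesis. In particular, all these laws $B^{(\ell)}$ are balanced.

For fixed $0<a<b<1$, call $\{s:\ k^{-b}\le x_\ell\le k^{-a}\}$ a *window*. We have $x_3=\nu$, and $\ln x_\ell-s$ is a constant that increases by $\ln k+o(1)$ at each iteration. The windows contained in the interval of a family are therefore disjoint, and they cover a fraction $b-a+o(1)$ of it.

*Step 3: A criterion for a reset.* Suppose that, on a window, some variable-message law $A$ has entries $O(1)$ and satisfies the following conditions, for a fixed $\kappa>0$:

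- $a_0\sim\lambda e^{ns}$, where $n\in\{1,2\}$ and $\lambda$ does not depend on $s$;
- $a_0,a_1\ge\kappa k^{-1+\epsilon}$ and $a_0=O(k^{-\epsilon})$;
- $|\Delta_m(A)|\le0.8$ for $m=1,2,3$.

We show that at most a fraction $\varphi+o(1)$ of this window fails.

Put $\hat s=k\ln(1-a_0)$, so that $1-b'_0=e^{\hat s}$. Then $|\hat s|\ge\kappa k^\epsilon$ and $|\hat s|/k\to0$. The ratio of $d\hat s/ds$ to $n\hat s$ tends uniformly to $1$. By (1),
$$b_2',\,b_3'=O\big(ke^{\hat s}e^{-(k-1)a_1}\big),\qquad \Delta_m(B')=O(k\,0.8^k).$$
Since $|d\hat s/ds|\ge1$, changing the parameter to $\hat s$ does not increase any norm. Thus $B'$ satisfies (12) with parameter $\hat s$.

Cut the range of $\hat s$ into intervals of length $\ln^2k$. Each of them defines a reset family, and the leftover piece has vanishing length in $s$. On each interval, $d\hat s/ds$ is constant up to a factor tending to $1$. A point that fails in the original family also fails in the new one. This proves the stated bound.

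*Step 4: Initial families.* On a window $k^{-1+\epsilon}\le x_\ell\le k^{-\epsilon}$, formulas (15)–(18) give $a_m\sim\pi_mx_\ell$ for $m\le2$. Also, $\Delta_m(A)=1/2+o(1)$. So Step 3 applies, and the failing fraction of an initial family is at most
$$\varphi+2\epsilon+o(1). \tag{19}$$

*Step 5: Reset families.* Let $x=x_\ell\in[k^{-1+\epsilon},k^{-\epsilon}]$. By (16) and (17), $b_2\sim x$ and $b_0,b_1=O(x^2/k)$. By (15),
$$a_0=O(x^2/k),\qquad a_1\sim x^2/4,\qquad a_2\sim x.$$
Since $\Delta_m(A)=1/2+o(1)$, the law $B^{(\ell+1)}$ is balanced. We distinguish two kinds of windows.

*Case 1: $k^{-1/2+\epsilon}\le x\le k^{-\epsilon}$.* Here only values are needed, not derivatives. At iteration $\ell+1$, (1) gives $b_0=o(1)$ and $b_2+b_3=\nu$. Two inputs of magnitude at most $1$ cannot cancel or reverse $\gamma$. Hence, at this iteration,
$$a_0=\nu,\qquad \Pr(\alpha<0)\le p+\nu,\qquad a_1\ge1/5.$$
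At iteration $\ell+2$, we get $b_1=1-\nu$ and $\Pr(\beta<0)\le kp+\nu$. Thus $\Psi\le1+rkp+o(1)<2$, and no point of the window fails.

*Case 2: $k^{-1+\epsilon}\le x\le k^{-1/2-\epsilon}$.* At iteration $\ell+1$, (1) and (14) give
$$b_0=O(x^2),\qquad b_1\sim kx^2/4,\qquad b_2\sim1,\qquad b_3=\nu.$$
By (15), $a_0\sim kx^2/8$ at this iteration. Moreover, $A^{(\ell+1)}$ is within $o(1)$ of the law with mass $1/4$ at $-1$ and mass $3/4$ at $3$. So Step 3 applies, with $n=2$.

Each kind of window covers a fraction $1/2-2\epsilon+o(1)$ of the interval. Taking the supremum over reset families gives
$$\varphi\le\varphi/2+4\epsilon+o(1).$$
Hence $\varphi\le8\epsilon+o(1)$. Part (a) now follows from (19) and Proposition 1.

For part (b), Steps 4 and 5 show that every family has a closed subinterval on which a later iteration starts a reset family. Repeating this gives nested compact subintervals of $I$. At a point of their intersection, the decoder is reset infinitely often. At each reset, almost all check messages are zero, so $P_e=o(1)$. Three iterations later, $B(-3)=1/2+o(1)$, and (4) gives $P_e\ge1/8-o(1)$. Thus $P_e^{(\ell)}$ does not converge. $\square$

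## VI. Conclusion

For every odd variable-node degree $d_v\ge3$, the largest gain from vanishing adder noise has order $d_c^{1/(d_v-1)}$. With a suitable quantization and parity-preserving faults, this brings the MS decoder within a constant factor of the best possible threshold. For even degrees, a stable cycle of restarts keeps the decoder below the order of Gallager's bound. For the three-bit decoder with the error models of [6], restarts occur as well, but for most small fault probabilities they end in successful decoding.

These results concern large check-node degrees, and the constants have not been optimized. They do not cover the $(3,6)$ example of [6]. For $d_v\ge5$, we do not know whether the faulty decoder succeeds at every crossover probability below the range of Theorem 2(b).

## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] T. J. Richardson and R. L. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, pp. 599–618, 2001.

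[3] L. R. Varshney, "Performance of LDPC codes under faulty iterative decoding," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, pp. 4427–4444, 2011.

[4] A. Balatsoukas-Stimming and A. Burg, "Density evolution for min-sum decoding of LDPC codes under unreliable message storage," arXiv:1404.1601, 2014.

[5] E. Dupraz, D. Declercq, B. Vasić, and V. Savin, "Analysis and design of finite alphabet iterative decoders robust to faulty hardware," arXiv:1410.2291, 2014.

[6] C. Kameni Ngassa, V. Savin, E. Dupraz, and D. Declercq, "Density evolution and functional threshold for the noisy min-sum decoder," *IEEE Trans. Commun.*, vol. 63, no. 5, pp. 1497–1509, 2015. Citations refer to the extended version, arXiv:1405.6594.

[7] G. Sundararajan, C. Winstead, and E. Boutillon, "Noisy gradient descent bit-flip decoding for LDPC codes," arXiv:1402.2773, 2014.

[8] B. Vasić, P. Ivaniš, D. Declercq, and K. LeTrung, "Approaching maximum likelihood performance of LDPC codes by stochastic resonance in noisy iterative decoders," in *Information Theory and Applications Workshop*, 2016.

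[9] F. Cochachin, D. Declercq, E. Boutillon, and L. Kessal, "Density evolution thresholds for noise-against-noise min-sum decoders," in *Proc. IEEE PIMRC*, 2017.

[10] A. Karbasi, A. H. Salavati, A. Shokrollahi, and L. R. Varshney, "Noise facilitation in associative memories of exponential capacity," arXiv:1403.3305, 2014.

[11] F. Zhang and H. D. Pfister, "Verification decoding of high-rate LDPC codes with applications in compressed sensing," arXiv:0903.2232.

[12] N. Wiberg, "Codes and decoding on general graphs," Ph.D. dissertation, Linköping University, 1996.

[13] S. Arora, C. Daskalakis, and D. Steurer, "Message-passing algorithms and improved LP decoding," in *Proc. ACM STOC*, 2009.

[14] J. Chen and M. P. C. Fossorier, "Density evolution for two improved BP-based decoding algorithms of LDPC codes," *IEEE Commun. Lett.*, vol. 6, no. 5, pp. 208–210, 2002.
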